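\documentclass{ifacconf}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\begin{document}
\begin{frontmatter}

\title{Sharp Dimension-Free Exponents for Nonlinear Cheap Control Games with Definite and Semi-Definite Cost of the Fast State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A nonlinear zero-sum differential game with the minimizer's control weight $\varepsilon^2$ is studied. The data satisfy Lipschitz conditions, the maximizer's controls are bounded, and the Hamiltonian attains its minimum over the fast state in a fixed compact set. The upper and lower values converge at the rate $\varepsilon^{1/3}$. If the slow dynamics is affine in the fast state, the rate is $\varepsilon^{2/5}$ for a convex cost of this state, and $\varepsilon^{2/3}$ for a strongly convex one. For separated data, the rates are $\varepsilon^{1/2}$, $\varepsilon^{2/3}$ and $\varepsilon$. No exponent can be increased uniformly in the dimension.
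\end{abstract}

\end{frontmatter}

\section{Introduction}

We consider a finite-horizon zero-sum differential game with nonlinear dynamics and a non-quadratic cost. The minimizer drives a fast state variable, and its control is weighted in the cost by a small number $\varepsilon^2$. The standard treatment of such a cheap control game replaces it by a reduced game, in which the fast state itself is the minimizer's control. We ask how large the error of this replacement can be, and how it depends on the definiteness of the cost of the fast state.

For linear-quadratic games with a positive definite cost of the fast state, see \cite{GK}. A positive semi-definite cost is treated in \cite{GT}, under the condition that the unpenalized fast coordinates do not enter the slow dynamics. There the value differs from the reduced value by $O(\varepsilon)$, as in the definite case. These results rest on the Riccati equation, which is not available for nonlinear games.

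For nonlinear singularly perturbed games, a general convergence theory is developed in \cite{AB}. The passage from Lipschitz controls to measurable ones is studied in \cite{BEJ}, and rates for certain singular perturbations of Isaacs equations are obtained in \cite{CM}. In the related problem of periodic homogenization, the general rate is $\varepsilon^{1/3}$, see \cite{CI}. The rate $\varepsilon^{1/2}$ is sharp for convex multiscale Hamiltonians, see \cite{HJ}; for recent progress on nonconvex ones, see Remark 4.4 of \cite{LWZ}. To our knowledge, the effect of convexity in the fast \emph{state} on the rate has not been determined.

We determine it under the assumptions A1 (Lipschitz data and bounded controls of the maximizer) and A2 (the Hamiltonian attains its minimum over the fast state in a fixed compact convex set). The error is $O(\varepsilon^\gamma)$, with $\gamma$ given in Table \ref{tab}. In this table, ``definite'' and ``semi-definite'' mean that the slow dynamics is affine in the fast state, while the cost is strongly convex, respectively convex, in it. ``Separated'' means that the fast state and the maximizer's control enter the slow dynamics and the cost through different summands.

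\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Class of games & separated & general\\ \hline
definite & $1$ & $2/3$\\ \hline
semi-definite & $2/3$ & $2/5$\\ \hline
no convexity & $1/2$ & $1/3$\\ \hline
\end{tabular}
\caption{The exponent $\gamma$}\label{tab}
\end{table}

No smoothness of the reduced value is assumed. None of the six exponents can be increased. For five of them this is shown with scalar slow and fast states. The exponent $2/5$ is approached by bilinear games in which the dimension of the fast state grows. Thus, in contrast with the setting of \cite{GT}, semi-definiteness changes the order of the error.

The first two rows are the main contribution. The last row agrees with the exponents known in homogenization, and shows that the semi-definite case is strictly intermediate.

Our strategies use control with a guide, due to \cite{KS}, in the characteristic form of \cite{Sub}. The aiming direction is chosen by a rule of the follow-the-regularized-leader type (see, e.g., \cite{SS}). The exponent $2/3$ for general definite games is obtained by building the regularizer from the reduced Hamiltonian. The lower bound near $2/5$ uses an ordered Cantor set, all cuts of which are linearly separable with slowly decreasing margins. Its construction was suggested by the vertical curves in the Heisenberg group studied in \cite{AY}.

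We use the following notations: (I) $E^n$ is the Euclidean space, with the norm $|\cdot|$; (II) $\|\cdot\|$ is the $L^2$-norm in time; (III) $^T$ denotes transposition; (IV) $C$ and $c$ are positive constants, which may vary from line to line and may depend on the game, but not on $\varepsilon$, on the controls or on the step sizes.

\section{Problem Statement}

\subsection{Game Formulation}

The dynamics of the game, for $t\in[0,t_f]$, is
\begin{align}
\dot x&=f(t,x,y,v), & x(0)&=x_0\in E^n,\label{x}\\
\dot y&=g(t,x,y,v)+u, & y(0)&=y_0\in E^m.\label{y}
\end{align}
The minimizer chooses $u\in L^2[0,t_f;E^m]$. The maximizer chooses a measurable function $v$ with values in a set $\mathcal V\subset E^l$. The cost functional is
\begin{align}
J_\varepsilon(u,v)&=\widehat J(y,v)+\varepsilon^2\|u\|^2,\qquad 0<\varepsilon\le1,\label{J}\\
\widehat J(y,v)&=F(x(t_f))+\int_0^{t_f}\ell(t,x,y,v)\,dt.\label{Jhat}
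\end{align}
The equations (\ref{x}) and (\ref{Jhat}) define $\widehat J(y,v)$ for any bounded measurable function $y$. We call $x$ the slow state, $y$ the fast state, and (\ref{x})--(\ref{Jhat}) the Cheap Control Differential Game (CCDG). We assume:

{\bf A1.} The set $\mathcal V$ is compact, and $f,g,\ell,F$ are continuous. There is $M\ge1$ such that, uniformly in the remaining arguments:\\
(i) $f,g,\ell,F$ are $M$-Lipschitz in $x$, and $f,g$ are $M$-Lipschitz in $y$;\\
(ii) $|\ell(t,x,y,v)-\ell(t,x,y',v)|\le M(1+|y|+|y'|)|y-y'|$;\\
(iii) $f,\ell$ are Lipschitz in $t$ with the constant $M(1+|x|+|y|)^2$.

\subsection{Main Definitions}

A map between functions of time is \emph{nonanticipating} if, for every $t$, its output on $[0,t]$ depends only on its input on $[0,t]$.

\begin{definition}
A strategy of the minimizer is a map $\alpha:v\mapsto u$ for which there is a finite partition $\{\tau_j\}$ of $[0,t_f]$ such that, for all $j$, $\alpha[v]$ on $[0,\tau_{j+1}]$ depends only on $v$ on $[0,\tau_j]$. A strategy $\beta:u\mapsto v$ of the maximizer is defined in the same way.
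\end{definition}

\begin{definition}
The upper and lower values of the CCDG are the best guaranteed results
\begin{align*}
J_\varepsilon^+&=\inf_\alpha\sup_vJ_\varepsilon(\alpha[v],v),\\
J_\varepsilon^-&=\sup_\beta\inf_uJ_\varepsilon(u,\beta[u]).
\end{align*}
\end{definition}

By induction over a common partition, any pair of strategies generates a unique pair of controls. Hence $J_\varepsilon^-\le J_\varepsilon^+$. We prove all upper bounds for $J^+_\varepsilon$ and all lower bounds for $J^-_\varepsilon$, so the equality of these values is not needed.

\subsection{Objectives of the Paper}

Our objectives are: (I) to find the limit of $J^\pm_\varepsilon$ as $\varepsilon\to+0$; (II) to construct approximate-saddle points with the accuracy given in Table \ref{tab}; (III) to prove that the exponents of this table cannot be increased.

\section{Reduced Differential Game}

Put $L=(M+1)e^{Mt_f}-1$ and
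$$H(t,x,y,p)=\max_{v\in\mathcal V}\big[p^Tf(t,x,y,v)+\ell(t,x,y,v)\big].$$

{\bf A2.} There is a compact convex set $Y\ni y_0$ such that, for all $t$, $x$ and $|p|\le L$, the infimum of $H(t,x,y,p)$ over $y\in E^m$ is attained in $Y$.

The assumptions A1 and A2 are in force in Sections 3--5. We write $\bar H(t,x,p)=\min_{y\in Y}H(t,x,y,p)$.

The Reduced Differential Game (RDG) has the dynamics (\ref{x}) and the cost (\ref{Jhat}), and its minimizer chooses a measurable function $y$ with values in $Y$. Its upper value for the initial position $(t,w)$ is
$$W(t,w)=\sup_{\widetilde\beta}\inf_y\widehat J(y,\widetilde\beta[y]),$$
where $\widetilde\beta$ runs over the nonanticipating maps, and the cost is accumulated on $[t,t_f]$. We put $W_0=W(0,x_0)$.

The trajectories of the RDG issued from $(0,x_0)$ are uniformly bounded and uniformly Lipschitz. Cutting off the data outside a large ball, we can therefore apply the following results of \cite{ES}.

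\begin{proposition}\label{ES}
(a) For $t<t'\le t_f$,
$$W(t,w)=\sup_{\widetilde\beta}\inf_y\Big[\int_t^{t'}\ell\,ds+W(t',x(t'))\Big],$$
where $x$ is generated from $x(t)=w$ by $(y,\widetilde\beta[y])$.\\
(b) If $\min_Y\max_{\mathcal V}(p^Tf+\ell)=\max_{\mathcal V}\min_Y(p^Tf+\ell)$ for all $(t,x,p)$, then $W_0=\inf_{\widetilde\alpha}\sup_v\widehat J(\widetilde\alpha[v],v)$, where $\widetilde\alpha$ runs over the nonanticipating maps into $Y$-valued controls.
\end{proposition}

\begin{definition}\label{classes}
The CCDG is called:\\
(i) semi-definite if, for all $(t,x,v)$, $f$ is affine and $\ell$ is convex in $y\in Y$;\\
(ii) definite if, in addition, $\ell-\kappa|y|^2$ is convex in $y\in Y$ for a constant $\kappa>0$;\\
(iii) separated if $f=f_1(t,x,y)+f_2(t,x,v)$ and $\ell=\ell_1(t,x,y)+\ell_2(t,x,v)$.
\end{definition}

In (iii) we take for $f_1,\ell_1$ the values of $f,\ell$ at a fixed $v$, so that they are Lipschitz on bounded sets. No structure is imposed on $g$.

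\begin{remark}\label{source}
In \cite{GT}, the fast state has two blocks $y_1,y_2$, and $H$ depends on them through
$$p^T\big(\bar A_2(t)y_1+\bar A_3(t)y_2\big)+y_1^T\Lambda(t)y_1,\qquad \Lambda(t)>0.$$
For this structure, our A2 is equivalent to the condition $\bar A_3\equiv0$ of that paper. One can then take for $Y$ the product of a ball in $y_1$ and the initial point of $y_2$. So this structure is separated and \emph{definite} in the sense of Definition \ref{classes}, in agreement with the order $\varepsilon$ found there. The linear-quadratic game itself, with a quadratic cost of $x$ and unbounded $v$, does not satisfy A1.
\end{remark}

\section{Asymptotic Estimates of the Values}

\subsection{Transformation of the Minimizer's Problem}

\begin{lemma}\label{track}
(a) Let $v\mapsto r[v]$ be a nonanticipating map into uniformly Lipschitz $Y$-valued functions with $r(0)=y_0$. Then
$$J_\varepsilon^+\le\sup_v\big[\widehat J(r,v)+2\varepsilon^2\|\dot r\|^2\big]+C\varepsilon^2.$$
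(b) Let $v\mapsto\bar y[v]$ be a nonanticipating map into $Y$-valued piecewise constant functions with at most $P$ pieces. Then
$$J_\varepsilon^+\le\sup_v\widehat J(\bar y,v)+C\varepsilon P.$$
\end{lemma}

\begin{pf}
(a) Let $x$ solve (\ref{x}) with $y=r$. The control $\bar u=\dot r-g(t,x,r,v)$ is nonanticipating and bounded uniformly in $v$. It generates the trajectory $(x,r)$, and $\|\bar u\|^2\le2\|\dot r\|^2+C$.

Put $u(t)=\bar u(t-\Delta)$ for $t\ge\Delta$, and $u(t)=0$ for $t<\Delta$. This defines a strategy. We have $\|u\|\le\|\bar u\|$ and $|\int_0^t(u-\bar u)ds|\le\Delta\sup|\bar u|$. By Gronwall's inequality, $J_\varepsilon(u,v)\le J_\varepsilon(\bar u,v)+O(\Delta)$ uniformly in $v$. It remains to let $\Delta\to0$.

(b) Set $\bar y=y_0$ for $t<0$ and $r(t)=\varepsilon^{-1}\int_{t-\varepsilon}^t\bar y\,ds$. Then $|\dot r|\le C/\varepsilon$. Outside a set of measure at most $\varepsilon P$, we have $r=\bar y$ and $\dot r=0$. Hence $|\widehat J(r,v)-\widehat J(\bar y,v)|$ and $\varepsilon^2\|\dot r\|^2$ do not exceed $C\varepsilon P$, and (a) applies.
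\end{pf}

\subsection{Guide with a Regularizer}\label{guide-sec}

Take an integer $N\ge t_f$, and put
\begin{gather*}
h=t_f/N,\qquad \delta=\sqrt h,\qquad t_k=kh,\\
\lambda_k=(M+1)e^{M(t_f-t_k)}-1\in[M,L].
\end{gather*}
Then
\begin{equation}\label{lam}
Mh(1+\lambda_{k+1})\le\lambda_k-\lambda_{k+1}\le Ch.
\end{equation}
Fix a sign $\sigma$. The minimizer will use $\sigma=1$, and the maximizer $\sigma=-1$.

\begin{lemma}\label{stab}
Let $(t_k,w)$ be reachable from $(0,x_0)$ in the RDG, $k<N$, and $|p|\le L$. Then there is a position $(t_{k+1},w')$, reachable from $(t_k,w)$ in the RDG, such that
\begin{multline}\label{stab-eq}
\sigma\big[W(t_{k+1},w')-W(t_k,w)\\
-p^T(w'-w)+h\bar H(t_k,w,p)\big]\le Ch^2.
\end{multline}
\end{lemma}

\begin{pf}
Let $\sigma=1$. Take a Borel function $v^\sharp(y)$ maximizing $p^Tf+\ell$ at $(t_k,w,y)$, and let $\widetilde\beta[y](t)=v^\sharp(y(t))$. By Proposition \ref{ES}(a), some control $y$ gives
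$$\int_{t_k}^{t_{k+1}}\ell\,dt+W(t_{k+1},w')\le W(t_k,w)+h^2.$$
Along this trajectory, $p^Tf+\ell\ge\bar H(t_k,w,p)-Ch$. Integration yields (\ref{stab-eq}).

Let $\sigma=-1$. Take an $h^2$-optimal $\widetilde\beta$ in Proposition \ref{ES}(a), and a constant control $y\in Y$ minimizing $H(t_k,w,\cdot,p)$. Then
$$\int_{t_k}^{t_{k+1}}\ell\,dt+W(t_{k+1},w')\ge W(t_k,w)-h^2,$$
while $p^Tf+\ell\le\bar H(t_k,w,p)+Ch$. This again yields (\ref{stab-eq}).
\end{pf}

A \emph{regularizer} is a function $\varphi(t,w,p)$, Lipschitz on bounded sets, such that $\varphi-|p|^2$ is convex in $p$. Fix one; the constants below may depend on it. Given a slow trajectory $x(\cdot)$, define $w_0=x_0$ and, successively,
\begin{align}
s_k&=\sigma\big(x(t_k)-w_k\big),\nonumber\\
p_k&=\arg\max_{|p|\le\lambda_k}\big[p^Ts_k-\delta\varphi(t_k,w_k,p)\big].\label{pk}
\end{align}
Let $w_{k+1}$ be a point $w'$ of Lemma \ref{stab} for $(w,p)=(w_k,p_k)$, selected by a fixed rule. Thus $w_k$ and $p_k$ are known at the time $t_k$. Moreover, $|w_k|\le C$ and $|w_{k+1}-w_k|\le Ch$. Denote
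\begin{gather*}
Q_k(y,v)=p_k^Tf(t_k,w_k,y,v)+\ell(t_k,w_k,y,v),\\
H_k(y)=\max_{v\in\mathcal V}Q_k(y,v),\qquad \bar H_k=\min_{y\in Y}H_k(y).
\end{gather*}

We need an elementary estimate. Let $\xi,\xi'$ minimize the functions $\Phi,\Phi'$ over the same convex set. Suppose that $\Phi-\kappa'|\cdot|^2$ is convex, $\kappa'>0$, and that $|\Phi'(z)-\Phi(z)-q^Tz|\le e$ on this set. Then
$$\kappa'|\xi'-\xi|^2\le\Phi(\xi')-\Phi(\xi)\le|q||\xi'-\xi|+2e,$$
and therefore
\begin{equation}\label{argmin}
|\xi'-\xi|\le|q|/\kappa'+\sqrt{2e/\kappa'}.
\end{equation}

\begin{lemma}\label{guide}
Let $y:[0,t_f]\to E^m$ be bounded and measurable, let $Z=1+\sup|y|$, and let $x$ be generated by $(y,v)$. Then $|p_{k+1}-p_k|\le CZ\delta$, and
\begin{multline}\label{guide-eq}
\sigma\big[\widehat J(y,v)-W_0\big]\le CZ^2\delta\\
+\sigma\sum_{k=0}^{N-1}\int_{t_k}^{t_{k+1}}\big[Q_k(y(t),v(t))-\bar H_k\big]dt.
\end{multline}
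\end{lemma}

\begin{pf}
By A1, $|x|+|\dot x|\le CZ$. Hence $|s_k|\le CZ$, $|s_{k+1}-s_k|\le CZh$, and
\begin{equation}\label{linear}
|\lambda_{k+1}s_{k+1}-\lambda_ks_k|/\delta\le CZ\delta.
\end{equation}
Write $p_k=\lambda_k\theta_k$ and $\varphi_k(\theta)=\varphi(t_k,w_k,\lambda_k\theta)$. On the unit ball, $|\varphi_k|\le C$ and $|\varphi_{k+1}-\varphi_k|\le Ch$. The point $\theta_k$ minimizes $\varphi_k(\theta)-\theta^T\lambda_ks_k/\delta$ over this ball. So (\ref{argmin}) and (\ref{linear}) give $|\theta_{k+1}-\theta_k|\le CZ\delta$, which proves the first assertion.

Let $\psi_k$ be the maximal value in (\ref{pk}). Testing with a vector of length $\lambda_k$ in the direction of $s_k$, we get
\begin{equation}\label{psi}
\psi_k\ge\lambda_k|s_k|-C\delta,\qquad \theta_k^Ts_k\ge|s_k|-C\delta.
\end{equation}
Testing with $\lambda_k\theta_{k+1}$, and then using (\ref{lam}) and (\ref{psi}), we get
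\begin{align*}
\psi_{k+1}-\psi_k\le{}&\lambda_k\theta_{k+1}^T(s_{k+1}-s_k)\\
&-(\lambda_k-\lambda_{k+1})\theta_{k+1}^Ts_{k+1}+C\delta h\\
\le{}&p_k^T(s_{k+1}-s_k)\\
&-Mh(1+\lambda_k)|s_k|+CZ^2\delta h.
\end{align*}
Also $\psi_0\le C\delta$ and, since $\lambda_N=M$,
$$\psi_N\ge\sigma\big[F(x(t_f))-F(w_N)\big]-C\delta.$$
We sum the inequalities for $\psi_{k+1}-\psi_k$ and the inequalities (\ref{stab-eq}). Since $W(t_f,\cdot)=F$, this gives
\begin{multline*}
\sigma\big[F(x(t_f))-W_0\big]\le CZ^2\delta-\sum_kMh(1+\lambda_k)|s_k|\\
+\sigma\sum_k\int_{t_k}^{t_{k+1}}\big[p_k^T\dot x-\bar H_k\big]dt.
\end{multline*}
Finally, on $[t_k,t_{k+1}]$, A1 implies
$$|p_k^T\dot x+\ell-Q_k(y,v)|\le M(1+\lambda_k)|s_k|+CZ^2h.$$
Adding $\sigma\int_0^{t_f}\ell\,dt$ to both sides of the previous inequality, we obtain (\ref{guide-eq}).
\end{pf}

\subsection{Guaranteed Result of the Maximizer}

\begin{lemma}\label{lower}
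For all $\varepsilon\in(0,1]$, $J_\varepsilon^-\ge W_0$.
\end{lemma}

\begin{pf}
Take $\sigma=-1$ and $\varphi=|p|^2$. On $[t_k,t_{k+1})$, let the maximizer use a constant $v_k$ maximizing $Q_k(y(t_k),\cdot)$. This is a strategy. By A2, $H_k(y(t_k))\ge\bar H_k$, even if $y(t_k)\notin Y$. Hence, by A1,
$$Q_k(y(t),v_k)\ge\bar H_k-CZ\int_{t_k}^{t_{k+1}}|\dot y|\,ds.$$
Gronwall's inequality gives $Z+\int_0^{t_f}|\dot y|dt\le C(1+\|u\|)$. Therefore (\ref{guide-eq}) yields
$$J_\varepsilon\ge W_0-C\delta(1+\|u\|^2)+\varepsilon^2\|u\|^2.$$
If $C\delta\le\varepsilon^2$, the guaranteed result is at least $W_0-C\delta$. It remains to let $N\to\infty$.
\end{pf}

\subsection{Guaranteed Result of the Minimizer}

\begin{lemma}\label{coupled}
We have $J_\varepsilon^+\le W_0+C\varepsilon^\gamma$, with $\gamma=1/3$ for any game, $\gamma=2/5$ for a semi-definite game, and $\gamma=2/3$ for a definite game.
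\end{lemma}

\begin{pf}
Take $\sigma=1$ and $N=\lceil t_f\varepsilon^{-2\gamma}\rceil$, so that $c\varepsilon^\gamma\le\delta\le\varepsilon^\gamma$. We construct a $Y$-valued function step by step, and apply Section \ref{guide-sec} to the solution of (\ref{x}) generated by this function and $v$. The construction is nonanticipating, and $Z\le C$. Let $b_k\in Y$ minimize $H_k$, and let $b_{-1}=y_0$.

\emph{Any game.} Take $\varphi=|p|^2$ and $\bar y=b_k$ on $[t_k,t_{k+1})$. The integrands in (\ref{guide-eq}) are nonpositive. By Lemma \ref{track}(b),
$$J_\varepsilon^+\le W_0+C(\delta+\varepsilon/\delta^2)\le W_0+C\varepsilon^{1/3}.$$

\emph{Semi-definite game.} Take any regularizer. On $[t_k,t_{k+1}]$, let $r$ move linearly from $b_{k-1}$ to $b_k$. For $k\ge1$, Lemma \ref{guide} gives $|H_k-H_{k-1}|\le C\delta$ on $Y$. Thus $H_k(b_{k-1})\le\bar H_k+C\delta$. Since $H_k$ is convex on $Y$, we have $H_k(r(t))\le\bar H_k+C\delta$ on the whole step. The step $k=0$ contributes at most $Ch$ to (\ref{guide-eq}). By Lemma \ref{track}(a),
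\begin{equation}\label{var}
J_\varepsilon^+\le W_0+C\delta+\frac{2\varepsilon^2}{\delta^2}\sum_{k=0}^{N-1}|b_k-b_{k-1}|^2.
\end{equation}
The sum is at most $C/\delta^2$. So the error is at most $C(\delta+\varepsilon^2/\delta^4)\le C\varepsilon^{2/5}$.

\emph{Definite game.} We choose the regularizer so that the sum in (\ref{var}) is bounded. Put
$$G(t,w,y,p)=H(t,w,y,p)+\Big(1+\frac{M^2}{2\kappa}\Big)|p|^2.$$
For fixed $(t,w,v)$, we can write $f=f^0+By$ on $Y$, where the operator norm of $B$ is at most $M$. The quadratic form
$$\frac\kappa2|y|^2+p^TBy+\frac{M^2}{2\kappa}|p|^2$$
is nonnegative, hence convex in $(y,p)$. Add the convex function $p^Tf^0+\ell-\kappa|y|^2$, and maximize over $v$. We find that $G-\frac\kappa2|y|^2-|p|^2$ is \emph{jointly} convex on $Y\times E^n$. Partial minimization preserves convexity, so
$$\varphi=\min_{y\in Y}G=\bar H+\Big(1+\frac{M^2}{2\kappa}\Big)|p|^2$$
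is a regularizer. With this choice, the pair $(b_k,\theta_k)$, where $\theta_k=p_k/\lambda_k$, minimizes
$$G(t_k,w_k,y,\lambda_k\theta)-\theta^T\lambda_ks_k/\delta$$
over $y\in Y$, $|\theta|\le1$. From one step to the next, the first term changes by at most $Ch$, and the change of the linear term is bounded in (\ref{linear}). Applying (\ref{argmin}) with $\kappa'=\min\{\kappa/2,1\}$, we get $|b_k-b_{k-1}|\le C\delta$ for $k\ge1$. Hence the sum in (\ref{var}) is at most $C+CN\delta^2\le C$. The error is at most $C(\delta+\varepsilon^2/\delta^2)\le C\varepsilon^{2/3}$.
\end{pf}

\begin{lemma}\label{separated}
Let the game be separated. Then $J_\varepsilon^+\le W_0+C\varepsilon^\gamma$, with $\gamma=1/2$ in any case, $\gamma=2/3$ in the semi-definite case, and $\gamma=1$ in the definite case.
\end{lemma}

\begin{pf}
Proposition \ref{ES}(b) gives a nonanticipating map $v\mapsto\widetilde y$ with $\widehat J(\widetilde y,v)\le W_0+\varepsilon$ for all $v$. Let $w(t)$ be the corresponding trajectory of the RDG. Suppose that a $Y$-valued function $y$ and a number $\delta>0$ satisfy, for all $t$,
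\begin{equation}\label{avg}
\Big|\int_0^t\big[f_1(s,w,y)-f_1(s,w,\widetilde y)\big]ds\Big|\le C\delta.
\end{equation}
By Gronwall's inequality, the trajectory generated by $(y,v)$ is then within $C\delta$ of $w$. Hence
\begin{multline}\label{sep}
\widehat J(y,v)\le W_0+\varepsilon+C\delta\\
+\int_0^{t_f}\big[\ell_1(t,w,y)-\ell_1(t,w,\widetilde y)\big]dt.
\end{multline}

\emph{Semi-definite and definite games.} In the first case, put $\kappa=0$. Define $r$ by
$$\delta\dot r=\widetilde y-r,\qquad r(0)=y_0.$$
Then $r(t)\in Y$ and $|\dot r|\le C/\delta$. Let $\Theta(t,y)$ be Lipschitz on $[0,t_f]\times Y$, and let $\Theta-\kappa'|y|^2$ be convex in $y$, $\kappa'\ge0$. The derivative of $\Theta(t,\cdot)$ at $r$ in the direction $\widetilde y-r$ is at most $\Theta(t,\widetilde y)-\Theta(t,r)-\kappa'|\widetilde y-r|^2$. Thus, almost everywhere,
$$\Theta(t,r)-\Theta(t,\widetilde y)+\kappa'\delta^2|\dot r|^2\le C\delta-\delta\frac{d}{dt}\Theta(t,r(t)).$$
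We integrate this inequality. Taking for $\Theta$ the coordinates of $\pm f_1(t,w(t),y)$, with $\kappa'=0$, we obtain (\ref{avg}) for $y=r$. Taking $\Theta=\ell_1(t,w(t),y)$, with $\kappa'=\kappa$, we obtain from (\ref{sep})
$$\widehat J(r,v)+\kappa\delta^2\|\dot r\|^2\le W_0+\varepsilon+C\delta.$$
The assertion follows from Lemma \ref{track}(a), with $\delta=\varepsilon\sqrt{2/\kappa}$ in the definite case and $\delta=\varepsilon^{2/3}$ in the semi-definite case.

\emph{Any separated game.} Divide $[0,t_f]$ into $\lceil\varepsilon^{-1/2}\rceil$ steps of equal length $\delta$. Let $\Xi_k(y)$ be the value of $(f_1,\ell_1)$ at $(k\delta,w(k\delta),y)$. By Carath\'eodory's theorem, the mean of $\Xi_k(\widetilde y(t))$ over the step $k$ is a convex combination of the values of $\Xi_k$ at $n+2$ points of $Y$. On the step $k+1$, let $\bar y$ take these values for the corresponding fractions of time. On the initial step, let $\bar y=y_0$.

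The integral of $(f_1,\ell_1)(t,w,\bar y)$ over the step $k+1$ differs by $O(\delta^2)$ from the integral of $(f_1,\ell_1)(t,w,\widetilde y)$ over the step $k$. Hence (\ref{avg}) holds for $y=\bar y$, and the integral in (\ref{sep}) is $O(\delta)$. By Lemma \ref{track}(b), the error is at most $C(\delta+\varepsilon/\delta)\le C\varepsilon^{1/2}$.
\end{pf}

\section{Approximate-Saddle Point of the CCDG}

Lemmas \ref{lower}--\ref{separated} together give the first main result.

\begin{theorem}\label{main}
Let A1 and A2 hold, and let $\gamma$ be the entry of Table \ref{tab} for a class containing the game. Then, for all $\varepsilon\in(0,1]$,
$$W_0\le J_\varepsilon^-\le J_\varepsilon^+\le W_0+C\varepsilon^\gamma.$$
\end{theorem}

Let $\alpha_\varepsilon$ be the strategy of Lemma \ref{coupled} or \ref{separated}, with a sufficiently small delay $\Delta$ in Lemma \ref{track}. Let $\beta_\varepsilon$ be the strategy of Lemma \ref{lower}, with $C\delta\le\varepsilon^2$. Their guaranteed results are at most $W_0+C\varepsilon^\gamma$ and at least $W_0-\varepsilon^2$, respectively. This yields the following assertion.

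\begin{corollary}
Under the conditions of Theorem \ref{main}, the outcome $J_\varepsilon^0$ of the pair $(\alpha_\varepsilon,\beta_\varepsilon)$ satisfies, for all $u$ and $v$,
$$J_\varepsilon(\alpha_\varepsilon[v],v)-C\varepsilon^\gamma\le J_\varepsilon^0\le J_\varepsilon(u,\beta_\varepsilon[u])+C\varepsilon^\gamma.$$
\end{corollary}

\section{Examples: Sharpness of the Exponents}

\begin{theorem}\label{sharp}
There are time-invariant games with $n=1$ and $g=0$, satisfying A1 and A2, for which the following bounds hold for all $\varepsilon\in(0,1]$.\\
(a) For each entry $\gamma$ in the ``separated'' column of Table \ref{tab}, a game of that class with $m=1$ has $J_\varepsilon^--W_0\ge c\varepsilon^\gamma$.\\
(b) A definite game with $m=1$ has $J_\varepsilon^--W_0\ge c\varepsilon^{2/3}$.\\
(c) For every $\gamma'>2/5$, a semi-definite game has $J_\varepsilon^--W_0\ge c\varepsilon^{\gamma'}$. In this game, $f$ and $\ell$ are affine in $y$ and linear in $v$, the set $\mathcal V$ is convex, and $m$ depends on $\gamma'$.\\
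(d) A game with $m=1$ has $J_\varepsilon^--W_0\ge c\varepsilon^{1/3}/\ln^2(2/\varepsilon)$.
\end{theorem}

The proof occupies the rest of this section. In all the examples, $t_f=1$, $x_0=0$ and $g=0$. Unless stated otherwise, $y_0=0$. The assumption A1 is immediate in each case. The $y$-dependent part of $H$ does not involve $(t,x)$, and tends to $+\infty$ as $|y|\to\infty$, uniformly for bounded $p$. Thus A2 holds with a ball $Y$ of radius at least one, centered at the origin.

\subsection{Separated Games}

Here $F=0$. In the three games below $\ell\ge0$ and $W_0=0$. For the definite game, take $y=0$. For the semi-definite one, take $y=-v$ in Proposition \ref{ES}(b). For the last one, let $y$ alternate rapidly between $\pm1$.

\emph{Definite game.} Let $f=0$, $\ell=y^2$, $y_0=1$. This scalar linear-quadratic problem has $J_\varepsilon^-=\varepsilon\tanh(1/\varepsilon)\ge c\varepsilon$.

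\emph{Semi-definite game.} Let $\mathcal V=[-1,1]$, $f=y+v$ and $\ell=|x|+\max\{|y|-1,0\}^2$. Let $v=\sin(t/\tau)$, where $1/\tau=2\pi\lceil\varepsilon^{-2/3}\rceil$. Integration by parts gives
\begin{align*}
\frac12&=\int_0^1(\dot x-y)\sin\frac t\tau\,dt\\
&=-\frac1\tau\int_0^1x\cos\frac t\tau\,dt+\tau\int_0^1u\Big(1-\cos\frac t\tau\Big)dt.
\end{align*}
So either $\int_0^1|x|dt\ge\tau/4$ or $\|u\|\ge1/(8\tau)$. In both cases, $J_\varepsilon\ge c\varepsilon^{2/3}$.

\emph{Game without convexity.} Let $f=y$ and $\ell=|x|+(|y|-1)^2$. This is a variant of the functional of \cite{Mul}. Divide $[0,1]$ into $\lceil\varepsilon^{-1/2}\rceil$ intervals of length $\tau$, and consider one of them. If $|y|\ge1/2$ throughout it, then $x$ is monotone with speed at least $1/2$, and $\int|x|dt\ge\tau^2/8$. If $|y|\le3/4$ throughout it, then $\int\ell\,dt\ge\tau/16$. Otherwise $|y|$ crosses $[1/2,3/4]$, where $\ell+\varepsilon^2u^2\ge\varepsilon|\dot y|/2$, at a cost of at least $\varepsilon/8$. Each interval thus costs at least $c\varepsilon$, and $J_\varepsilon\ge c\varepsilon^{1/2}$. This proves (a).

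\subsection{A Lower Bound for Games without Separation}

In the remaining examples,
\begin{equation}\label{flat}
\begin{gathered}
F(x)=|x|,\qquad f=f(y,v),\qquad \ell=\ell(y,v),\\
\min_{y\in E^m}H(y,p)=0\quad\text{for all }p\in[-1,1].
\end{gathered}
\end{equation}

\begin{lemma}\label{perturb}
Let A1, A2 and (\ref{flat}) hold. Let $I\subset[-1,1]$ be a closed interval of length $2\rho>0$, let $1/\tau$ be a positive integer, and let $a>0$. Suppose that, for any $p\in I$ and $y^\circ\in E^m$, there is $p^*\in I$ such that $|p^*-p|\le\rho\sqrt\tau$ and
\begin{equation}\label{hyp}
\int_0^\tau\Big[H(y(t),p^*)+\frac{\varepsilon^2}2|\dot y|^2\Big]dt\ge a\tau
\end{equation}
for every path with $y(0)=y^\circ$ and $\dot y\in L^2$. Then $J_\varepsilon^--W_0\ge a/2$.

The inequality (\ref{hyp}) holds if, for some $R>0$ and all $y\in E^m$,
\begin{equation}\label{hyp2}
H(y,p^*)\ge2a-R|y-y^\circ|,\qquad R^2\tau^2\le2a\varepsilon^2.
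\end{equation}
\end{lemma}

\begin{pf}
First, we show that $W_0\le0$. Put $\psi(x)=\sqrt{x^2+h}$, where $1/h$ is an integer. Against any $\widetilde\beta$, use on each step $[kh,(k+1)h)$ a constant $y\in Y$ with $H(y,\psi'(x(kh)))=0$. Since $\psi''\le h^{-1/2}$, the quantity $\psi(x(t))+\int_0^t\ell\,ds$ grows by at most $Ch^{3/2}$ per step. So $\widehat J\le C\sqrt h$, and $W_0\le0$.

Now let $\bar p$ be the midpoint of $I$, let $\chi(p)=1-(p-\bar p)^2/\rho^2$, and put
$$\Psi_j(x)=\max_{p\in I}\Big[px+\frac a2(1-j\tau)\chi(p)\Big].$$
Then $\Psi_0(0)=a/2$ and $\Psi_{1/\tau}(x)\le|x|$. Write $x_j=x(j\tau)$.

At the time $j\tau<1$, the maximizer finds the point $p$ attaining $\Psi_j(x_j)$. If $p$ is an endpoint of $I$, it sets $p^*=p$. Otherwise, it takes the point $p^*$ given by the hypothesis for $y^\circ=y(j\tau)$. Until the time $(j+1)\tau$, it samples $y$ with a small step $\Delta$, and uses a control maximizing $p^*f+\ell$ at the last sample. This is a strategy. As in Lemma \ref{lower},
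\begin{gather*}
p^*\dot x+\ell=H(y(t),p^*)-e(t),\\
\int_0^1|e|\,dt\le C\Delta(1+\|u\|^2).
\end{gather*}
Let $D_j$ be the integral of $\ell+e+\varepsilon^2|u|^2/2$ over $[j\tau,(j+1)\tau]$. Then $D_j+p^*(x_{j+1}-x_j)$ is nonnegative in the endpoint case, by (\ref{flat}). In the interior case it is at least $a\tau$, by (\ref{hyp}). On the other hand,
\begin{multline*}
\Psi_{j+1}(x_{j+1})-p^*(x_{j+1}-x_j)\\
\ge p^*x_j+\frac a2(1-j\tau)\chi(p^*)-\frac{a\tau}2\chi(p^*).
\end{multline*}
In the endpoint case, the right-hand side equals $\Psi_j(x_j)$. In the interior case, it equals
$$\Psi_j(x_j)-\frac a2(1-j\tau)\frac{(p^*-p)^2}{\rho^2}-\frac{a\tau}2\chi(p^*),$$
which is at least $\Psi_j(x_j)-a\tau$. In both cases, $\Psi_{j+1}(x_{j+1})+D_j\ge\Psi_j(x_j)$. Summation gives
$$J_\varepsilon\ge\frac a2+\frac{\varepsilon^2}2\|u\|^2-C\Delta(1+\|u\|^2).$$
Letting $\Delta\to0$, we obtain $J_\varepsilon^-\ge a/2$.

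Finally, $|y(t)-y^\circ|\le\sqrt\tau\|\dot y\|$ on $[0,\tau]$. Under (\ref{hyp2}), the integral in (\ref{hyp}) is therefore at least
$$2a\tau-R\tau^{3/2}\|\dot y\|+\frac{\varepsilon^2}2\|\dot y\|^2\ge2a\tau-\frac{R^2\tau^3}{2\varepsilon^2}\ge a\tau.$$
\end{pf}

\subsection{Definite Game}

Let $\mathcal V=[-1,1]^2$, $f=v_1+2v_2-2y$ and $\ell=y^2-v_1y-v_2^2$. For $|p|\le1$,
$$H(y,p)=|p-y|+(p-y)^2,$$
so (\ref{flat}) holds. Take $I=[-1,1]$, $1/\eta=\lceil(2/\varepsilon^2)^{1/3}\rceil$ and $\tau=\eta^2$. Any $p\in I$ lies in a subinterval of $I$ of length $\eta$. One endpoint $p^*$ of this subinterval satisfies $|p^*-y^\circ|\ge\eta/2$. Thus (\ref{hyp2}) holds with $a=\eta/4$ and $R=1$. Lemma \ref{perturb} proves (b).

\subsection{Semi-Definite Games}

Fix an integer $d\ge3$. Let $m=d+1$ and $y=(\xi,\zeta)\in E^d\times E^1$. Let $e_0,\dots,e_{d-1}$ be the standard basis of $E^d$. Define a skew-symmetric bilinear form by $\Omega(e_i,e_j)={\rm sgn}(j-i)$.

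Consider the sequences $\omega=(\omega_1,\omega_2,\dots)$ of digits from $\{0,\dots,d-1\}$, in the lexicographic order. Put
\begin{gather*}
p_\omega=-1+2\sum_{j\ge1}\omega_jd^{-j},\qquad \xi_\omega=\sum_{j\ge1}10^{-j}e_{\omega_j},\\
\zeta_\omega=\sum_{1\le i<j}10^{-i-j}{\rm sgn}(\omega_j-\omega_i),\qquad y_\omega=(\xi_\omega,\zeta_\omega).
\end{gather*}
The map $\omega\mapsto p_\omega$ is nondecreasing and onto $[-1,1]$, and $|y_\omega|<1$. Introduce the affine functions
$$S_\omega(y)=\Omega(\xi_\omega,\xi)-\zeta+\zeta_\omega.$$
Clearly, $S_\omega(y_\omega)=0$. The next lemma shows that these functions recognize the order, with a margin that does not depend on $d$.

\begin{lemma}\label{order}
If $\omega$ and $\omega'$ first differ in the position $k$, then
$${\rm sgn}(\omega'_k-\omega_k)\,S_\omega(y_{\omega'})\ge\mu_k,\qquad \mu_k=100^{-k}/2.$$
\end{lemma}

\begin{pf}
We have
$$\Omega(\xi_\omega,\xi_{\omega'})=\sum_{i,j\ge1}10^{-i-j}{\rm sgn}(\omega'_j-\omega_i).$$
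The terms with $i,j<k$ sum to zero by skew-symmetry. The terms with $i<k\le j$ coincide with the corresponding terms of $\zeta_{\omega'}$. The terms with $j<k\le i$, after interchanging $i$ and $j$, are opposite to the corresponding terms of $\zeta_\omega$. The terms of $\zeta_\omega$ and $\zeta_{\omega'}$ with both indices below $k$ coincide. Hence
\begin{multline*}
S_\omega(y_{\omega'})=\sum_{i,j\ge k}10^{-i-j}{\rm sgn}(\omega'_j-\omega_i)\\
-\sum_{k\le i<j}10^{-i-j}\big[{\rm sgn}(\omega'_j-\omega'_i)-{\rm sgn}(\omega_j-\omega_i)\big].
\end{multline*}
The term $i=j=k$ equals $100^{-k}{\rm sgn}(\omega'_k-\omega_k)$. The rest of the first sum, and the whole second sum, are each bounded in absolute value by $100^{-k}[(10/9)^2-1]=100^{-k}\cdot19/81$. Since $38/81<1/2$, the lemma follows.
\end{pf}

For $k\ge1$ and $1\le i<d^k$, consider the cut point $q_{k,i}=-1+2id^{-k}$. It equals $p_\omega$ for two sequences $\omega^-<\omega^+$, ending with the digits $d-1$ and with zeros, respectively. They differ within the first $k$ positions, and no sequence lies between them. Put $A_{k,i}=S_{\omega^-}+S_{\omega^+}$.

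Any $\omega\ge\omega^+$ differs from $\omega^-$ within the first $k$ positions, and any $\omega\le\omega^-$ differs from $\omega^+$ within these positions. So Lemma \ref{order} gives
\begin{equation}\label{cut}
\begin{aligned}
\omega\ge\omega^+&\ \Rightarrow\ p_\omega\ge q_{k,i},\quad A_{k,i}(y_\omega)\ge\mu_k,\\
\omega\le\omega^-&\ \Rightarrow\ p_\omega\le q_{k,i},\quad A_{k,i}(y_\omega)\le-\mu_k.
\end{aligned}
\end{equation}
The coefficients and the Lipschitz constants of all the functions $A_{k,i}$ are bounded by a number $C_d$.

We now define the game. A control value $v\in E^{2m+2}$ is the vector of coefficients of a pair $\big(f(\cdot,v),\ell(\cdot,v)\big)$ of affine functions of $y$. Let $\mathcal V$ be the closed convex hull of the pairs
\begin{gather*}
(0,0);\qquad (0,\ \nu^Ty-1),\quad |\nu|=1;\\
\big(A_{k,i}(y)\pm\mu_k\big)\cdot(-1,\ q_{k,i}),\quad k\ge1,\ \ 1\le i<d^k.
\end{gather*}
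This set is compact, the game is semi-definite, and
\begin{multline*}
H(y,p)=\max\Big\{0,\ |y|-1,\\
\sup_{k,i,\pm}(q_{k,i}-p)\big(A_{k,i}(y)\pm\mu_k\big)\Big\}.
\end{multline*}
By (\ref{cut}), $H(y_\omega,p_\omega)=0$ for every $\omega$. Thus (\ref{flat}) holds.

For $k\ge1$, take $I=[-1,1]$, $\eta=d^{-k}$ and $\tau=(d\eta)^2$. Given $p\in I$ and $y^\circ$, choose $i$ with $|q_{k,i}-p|\le2\eta$. Put $p^*=q_{k,i}-\eta$ if $A_{k,i}(y^\circ)\ge0$, and $p^*=q_{k,i}+\eta$ otherwise. Then $p^*\in I$, $|p^*-p|\le3\eta\le\sqrt\tau$, and, for all $y$,
$$H(y,p^*)\ge\eta\mu_k-C_d\eta|y-y^\circ|.$$
So (\ref{hyp2}) holds with $R=C_d\eta$ and $a=(100d)^{-k}/4$, provided that
$$2C_d^2d^4\,(100/d^5)^k\le\varepsilon^2.$$
Since $d^5>100$, we can take the smallest such $k\ge1$. For this $k$, $(100/d^5)^k\ge c\varepsilon^2$. Lemma \ref{perturb} then yields
$$J_\varepsilon^--W_0\ge c\varepsilon^{\gamma_d},\qquad \gamma_d=\frac{2(\ln d+\ln100)}{5\ln d-\ln100}.$$
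As $\gamma_d\to2/5$ for $d\to\infty$, this proves (c).

\begin{remark}
One can append a further fast coordinate and add its square to $\ell$. The conditions (\ref{flat}) and (\ref{hyp2}) remain valid. Hence (c) also holds with a cost which is a quadratic polynomial in $y$ with a nonzero positive semi-definite Hessian.
\end{remark}

\subsection{Game without Convexity}

Choose disjoint closed intervals $I_k\subset[-1,1]$ of lengths $2\rho_k=k^{-2}$, $k\ge1$. Divide $I_k$ into $2^{k+2}$ equal cells, numbered consecutively. Let $X_+$ be $[-1,1]$ with the interiors of all odd cells removed, and let $X_-$ be $[-1,1]$ with the interiors of all even cells removed. Put $\Gamma=(2+X_+)\cup(-2-X_-)$, $\mathcal V=[-1,1]$, and
$$f=v,\qquad \ell=v(2-|y|)+{\rm dist}(y,\Gamma).$$
Then $H(y,p)=\big|p+2-|y|\big|+{\rm dist}(y,\Gamma)$. Since $X_+\cup X_-=[-1,1]$, the condition (\ref{flat}) holds.

Take the smallest $k\ge1$ with $8^{-k}\le\varepsilon$. Let $I=I_k$ and $\tau=4^{-k}$, and let $a=2^{-k}/(8k^2)$, which is half the length of a cell. The number $\rho_k\sqrt\tau$ is the length of two cells.

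Suppose that $y^\circ\ge0$. Given $p\in I_k$, let $p^*$ be the nearest midpoint of an odd cell of $I_k$. For $y\ge0$, we have $H(y,p^*)\ge{\rm dist}(2+p^*,\Gamma)=a$. For $|y|\le1/2$, we have $H(y,p^*)\ge1/2\ge a$. So a path which stays in $y\ge-1/2$ satisfies (\ref{hyp}). Any other path crosses $[-1/2,0]$, where the integrand of (\ref{hyp}) is at least $\varepsilon|\dot y|$. Its integral is then at least $\varepsilon/2\ge a\tau$.

The case $y^\circ<0$ is symmetric, with even cells. By Lemma \ref{perturb}, $J_\varepsilon^--W_0\ge a/2\ge c\varepsilon^{1/3}/\ln^2(2/\varepsilon)$. This proves (d), and completes the proof of Theorem \ref{sharp}.

\section{Conclusions}

For nonlinear cheap control games satisfying A1 and A2, the upper and lower values converge to the upper value of the reduced game. We found the best dimension-free exponent of this convergence in six classes of games, and constructed approximate-saddle points of the same accuracy. Passing from a definite cost of the fast state to a semi-definite one lowers the exponent from $1$ to $2/3$ for separated games, and from $2/3$ to $2/5$ in general. Five of the six exponents are already optimal for scalar states. For semi-definite games without separation, $2/5$ is optimal over all dimensions, and the best exponent in a fixed dimension remains open.

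\end{document}
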